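\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Exponential Consistency for Sequential Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sequential clustering of i.i.d.\ data sequences with unknown distributions, where the target is the partition that Spectral clustering (SPEC) assigns to those distributions. Chandran, Reddy and Bhashyam introduced the algorithm SEQ-SPEC for this task and proved it exponentially consistent. We give a short proof of their theorem from two observations. First, a small error in the distances multiplies each affinity by a factor close to one, and the separation assumptions survive because they involve only ratios. Second, the last time at which a distance estimate is inaccurate controls both the error and the stopping time. The proof needs no comparison of estimated and true eigenvectors and no limit theorem for the stopping time. Its bound holds at every threshold, with an exponent that depends only on the kernel bound and the affinity bandwidth. A separate compactness argument extends the theorem to every instance on which the output of SPEC is unique.
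\end{abstract}

\section{Introduction}
Clustering sorts items into groups of mutually similar ones and is a basic tool of data analysis \cite{jain}. Single Linkage (SLINK) does this by merging nearby groups, while $K$-Means and $K$-Medoids minimize a cost. The Spectral clustering algorithm (SPEC) of Ng, Jordan and Weiss \cite{njw} first embeds the items using the eigenvectors of a normalized affinity matrix, and then runs $K$-Means.

Here the items are data sequences, and similarity refers to the unknown distributions that generate them. With a Fixed Sample Size (FSS), exponentially small error probabilities are known for $K$-Medoids \cite{wangk} and SLINK \cite{wangl}. In the Sequential (SEQ) setting the algorithm must also decide when to stop sampling. It is called exponentially consistent if its error probability is exponentially small in its expected stopping time. This property was established for $K$-Medoids in \cite{sreeni}, for SLINK in \cite{singh}, and for SPEC by Chandran, Reddy and Bhashyam \cite{crb}, whose algorithm is called SEQ-SPEC.

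The proof in \cite{crb} has four parts. (i) A Lipschitz estimate is derived for each of four separation parameters, so that Theorem~2 of \cite{njw} applies to the estimated affinities. (ii) The displacement of each spectral point is bounded using the Davis--Kahan theorem, Weyl's theorem and canonical angles. (iii) The error probability is estimated separately on two ranges of time. (iv) The normalized stopping time is shown to converge almost surely and to be uniformly integrable. The extended version \cite{crb2} keeps this plan, and we know of no other proof.

In this work, we replace (i) by a count of multiplicative factors. Part (ii) disappears, because the estimate that makes the clusters correct also keeps them a fixed distance apart. Parts (iii) and (iv) become one pathwise bound on the stopping time. We also prove the form of the Ng--Jordan--Weiss theorem that we need, so the only results quoted are the inequalities of Cheeger and McDiarmid.

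Several ingredients are borrowed. Bounding a stopping time by a last exit time is classical \cite{lai}, and summing FSS bounds beyond a minimum sample size is common in sequential testing; see, e.g., \cite{zhou}. The concentration argument follows \cite{gretton}. Our proof of the Ng--Jordan--Weiss estimate compares eigenvectors with cluster indicators as in \cite{psz}, through a one-line case of the residual bound of \cite{dk}. The extension in Section~\ref{sec:unique} adapts the principle that a unique optimum gives a stable clustering \cite{sober} and the subsequence argument of \cite{gts}.

\section{Problem Setup and Preliminaries}
There are $M$ data sequences, to be divided into $K$ clusters, where $2\le K<M$. Sequence $i\in[M]$ consists of i.i.d.\ samples $X^{(i)}_1,X^{(i)}_2,\ldots$ with law $p_i$. Fix a positive definite kernel with $0\le k(x,y)\le B$, and let $\mu_i=\EE[k(X^{(i)}_1,\cdot)]$ be the mean of $p_i$ in its reproducing kernel Hilbert space. The Maximum Mean Discrepancy (MMD) between $p_i$ and $p_j$ is $d_{ij}=\|\mu_i-\mu_j\|$. For a bandwidth $\sigma_a>0$, put $A_{ii}=0$ and
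\[
A_{ij}=e^{-d_{ij}^2/2\sigma_a^2}\quad(i\ne j).
\]
Let $a_i=\sum_jA_{ij}$ and $L_{ij}=A_{ij}/\sqrt{a_ia_j}$. For $x_i=\sqrt{a_i}f_i$ we have
\begin{equation}\label{eq:form}
x^T(I-L)x=\sum_{i<j}A_{ij}(f_i-f_j)^2 .
\end{equation}
Hence the largest eigenvalue of $L$ is $1$. It is simple, and its eigenvector $(\sqrt{a_i})_i$ has no zero entry. The same holds for any \emph{affinity matrix}, meaning any symmetric matrix that is zero on the diagonal and positive elsewhere.

A \emph{run} of SPEC chooses an orthogonal matrix $U$ with $U^TLU=\operatorname{diag}(\lambda_1,\ldots,\lambda_M)$ and $\lambda_1\ge\cdots\ge\lambda_M$. Let $Z$ consist of the first $K$ columns of $U$. Its rows are nonzero by the preceding remark, and normalizing them gives the spectral points $Y_1,\ldots,Y_M\in\mathbb{R}^K$. The run returns a partition of $[M]$ into $K$ nonempty sets $S$ that minimizes the $K$-Means cost $\sum_S\min_c\sum_{i\in S}\|Y_i-c\|^2$. Ties may be broken arbitrarily.\footnote{The proof in \cite{crb} treats $K$-Means as a routine that finds a partition whenever all its intra-cluster distances are smaller than all its inter-cluster distances. Our proof of Theorems~\ref{thm:fss}--\ref{thm:main} covers any such routine too.} The true configuration $\cD=\{D_1,\ldots,D_K\}$ is the output of SPEC on $A$. Partitions are compared without labels.

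\section{Sequential Spectral Clustering Algorithm (SEQ-SPEC)}
We recall the algorithm of \cite{crb}. At time $t$ it uses the biased MMD estimates
\[
\hat d_{ij}(t)=\|\hat\mu_i(t)-\hat\mu_j(t)\|,\qquad
\hat\mu_i(t)=\frac1t\sum_{s=1}^tk(X_s^{(i)},\cdot).
\]
It forms the corresponding affinity matrix $\hat A(t)$ and runs SPEC, obtaining points $\hat Y_i(t)$ and a partition $\hat\cD(t)$. Let $\Gamma_t$ be the least value of $\|\hat Y_i(t)-\hat Y_j(t)\|$ over $i,j$ in different parts of $\hat\cD(t)$. Given a parameter $C>0$, SEQ-SPEC stops at
\[
N=\inf\left\{t\ge C^2:\ \Gamma_t\ge\arcsin\big(C/\sqrt t\big)\right\}
\]
and returns $\hat\cD(N)$. The restriction $t\ge C^2$ belongs to the original algorithm \cite{crb,crb2}, whose threshold is undefined at earlier times. The error event at time $t$ is $E_t=\{\hat\cD(t)\ne\cD\}$.

\section{Performance Analysis of SEQ-SPEC}
We obtain the three theorems of \cite{crb} in turn: the FSS error bound (Theorem~\ref{thm:fss}), finiteness of $N$ (Theorem~\ref{thm:finite}), and the main result, exponential consistency (Theorem~\ref{thm:main}). Complete proofs are in the Technical Appendix.

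The assumptions are those that \cite{crb} takes from \cite{njw}. As in \cite{crb2}, we write $\nu_1,\nu_2,\kappa$ for the constants called $\epsilon_1,\epsilon_2,C$ there. For $i\in D_k$, let $w_i=\sum_{j\in D_k}A_{ij}$. The assumptions presuppose $w_i>0$, that is, no cluster is a singleton. Write $w(\mathcal I)=\sum_{i\in\mathcal I}w_i$, define $a(\mathcal I)$ likewise, and put
\[
S_{kl}=\sum_{i\in D_k}\sum_{j\in D_l}\frac{A_{ij}^2}{w_iw_j}.
\]

\begin{assumption}\label{as:1}
For each $k$, $h_k^2/2\ge\delta>0$, where
\[
h_k=\min_{\emptyset\ne\mathcal I\subsetneq D_k}
\frac{\sum_{i\in\mathcal I,\,j\in D_k\setminus\mathcal I}A_{ij}}
{\min\{w(\mathcal I),w(D_k\setminus\mathcal I)\}}.
\]
\end{assumption}
\begin{assumption}\label{as:2}
$S_{kl}\le\nu_1$ whenever $k\ne l$.
\end{assumption}
\begin{assumption}\label{as:3}
$\sqrt{S_{kk}}\,\sum_{j\notin D_k}A_{ij}/w_i\le\nu_2$ for all $k$ and $i\in D_k$.
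\end{assumption}
\begin{assumption}\label{as:4}
$w(D_k)/(|D_k|w_i)\le\kappa$ for all $k$ and $i\in D_k$.
\end{assumption}

Such constants always exist, so the content lies in a relation between them. With $\nu^2=K(K-1)\nu_1+K\nu_2^2$, we require in this section that
\begin{equation}\label{eq:sep}
\delta>32\,\nu\sqrt{\kappa M}.
\end{equation}
This follows from the conditions of either earlier version. Both require $\delta>(2+\sqrt2)\nu$.
\begin{itemize}
\item The proof in \cite{crb} adds $\kappa M(4+2\sqrt K)^2<1/(2\sqrt2)$. Then $\delta^2>11\nu^2$ and $1>100\kappa M$, whose product gives \eqref{eq:sep}. This added condition in fact never holds, since $\kappa\ge1$.
\item In \cite{crb2} it is replaced by the satisfiable condition
\[
4M\kappa(4+2\sqrt K)^2\frac{\nu^2}{(\delta-\sqrt2\nu)^2}<\frac18,
\]
which gives $\delta^2>32\cdot36\,\kappa M\nu^2$ and hence \eqref{eq:sep}.
\end{itemize}
The theorem statements in \cite{crb} mention no such relation. Section~\ref{sec:unique} covers that reading as well.

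Fix the constants
\begin{equation}\label{eq:const}
\epsilon=\frac{\sigma_a^2}{20\sqrt B},\qquad \gamma=\frac1{\sqrt2},
\end{equation}
and set $\alpha=\epsilon^2/(16B)$ and $b=M/(1-e^{-\alpha})$. Let $F_t$ be the event that $|\hat d_{ij}(t)-d_{ij}|\le\epsilon$ for all $i,j$. All that we use about SPEC is the following implication, proved in Lemma~\ref{lem:stable}:
\begin{equation}\label{eq:stable}
F_t\quad\Longrightarrow\quad\hat\cD(t)=\cD\ \text{ and }\ \Gamma_t\ge\gamma .
\end{equation}

\begin{theorem}\label{thm:fss}
For every $t\ge1$, $\PP[E_t]\le Me^{-\alpha t}$.
\end{theorem}
\begin{proof}[Proof sketch]
By \eqref{eq:stable}, an error requires some $\hat\mu_i(t)$ to be far from $\mu_i$, which is exponentially unlikely.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $C>0$, $\EE[N]\le C^2/\sin^2\gamma+1+b/\alpha$. In particular, $\PP[N<\infty]=1$.
\end{theorem}
\begin{proof}[Proof sketch]
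The last time $T$ at which $F_t$ fails has an exponential tail. After time $T$, the algorithm cannot continue once its threshold is below $\gamma$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G=1/(\alpha\sin^2\gamma)$. For every $C>0$, we have $\PP[E_N]\le be^{-\alpha C^2}$ and
\begin{equation}\label{eq:main}
\EE[N]\le-G\log\PP[E_N]+G\log b+1+b/\alpha ,
\end{equation}
where $-\log0=\infty$. Consequently, as $C\to\infty$,
\[
\EE[N]\le-G\log(\PP[E_N])\,(1+o(1)).
\]
\end{theorem}
\begin{proof}[Proof sketch]
A wrong output forces $T\ge N\ge C^2$. Combine the tail bound for $T$ with Theorem~\ref{thm:finite}.
\end{proof}

The values \eqref{eq:const}, which we have not optimized, give $G<16000\,B^2/\sigma_a^4$ for all $M$, $K$ and all instances satisfying \eqref{eq:sep}. The limit of $N/C^2$, an intermediate result in \cite{crb}, is neither used nor reproved.

\section{SEQ-SPEC without Separation Assumptions}\label{sec:unique}
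The results above do not depend on this section. Since their proofs use only \eqref{eq:stable}, they extend to every instance whose true configuration is unambiguous.

\begin{theorem}\label{thm:unique}
In place of Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:sep}, suppose only that every run of SPEC on $A$ returns $\cD$. Then \eqref{eq:stable}, and hence Theorems~\ref{thm:fss}--\ref{thm:main}, hold with some instance-dependent $\epsilon,\gamma\in(0,1]$ in place of \eqref{eq:const}.
\end{theorem}
\begin{proof}[Proof sketch]
A limit of runs of SPEC is a run of SPEC, and a unique $K$-Means optimum does not separate equal points.
\end{proof}

Uniqueness cannot simply be dropped. Take $K=2$, a Gaussian kernel, and four independent Gaussian sequences with identity covariance whose means are the corners of a square, in cyclic order. Both $\frac12(1,1,-1,-1)$ and $\frac12(1,-1,-1,1)$ are second eigenvectors of $L$. So SPEC can return either $\{\{1,2\},\{3,4\}\}$ or $\{\{1,4\},\{2,3\}\}$, and each satisfies Assumptions~\ref{as:1}--\ref{as:4} with suitable constants. If SEQ-SPEC breaks ties after a uniformly random relabeling, these two outputs are equally likely by symmetry. Whichever is declared true, it is returned with probability at most $1/2$ for every $C$.

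\section{Conclusions}
The exponential consistency of SEQ-SPEC follows from one deterministic fact: accurate distance estimates give the correct clusters, a fixed distance apart. Under the separation assumptions, rescaling the affinities proves this with explicit constants. Under uniqueness alone, compactness proves it without explicit constants. In both cases, the last inaccurate time then bounds the error probability and the stopping time together.

\newpage
\onecolumn
\appendices
\begin{center}
\Large\bfseries Technical Appendix
\end{center}

\section{Proof of the FSS error bound (Theorem 1)}
\begin{proof}
By \eqref{eq:stable}, $E_t\subset F_t^c$. So it is enough to show that
\begin{equation}\label{eq:conc}
\PP[F_t^c]\le Me^{-\alpha t}\qquad(t\ge1).
\end{equation}
This is trivial if $\alpha t<1$, because $M\ge3$. Suppose that $\alpha t\ge1$, and let $\xi_i=\|\hat\mu_i(t)-\mu_i\|$. For fixed $i$, the vectors $k(X_s^{(i)},\cdot)$ are independent, with mean $\mu_i$ and squared norm at most $B$. Hence $\EE[\xi_i^2]\le B/t$, and so $\EE[\xi_i]\le\epsilon/4$. Replacing one sample changes $\xi_i$ by at most $\sqrt{2B}/t$, so Lemma~\ref{lem:mcd} gives
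\[
\PP[\xi_i\ge\epsilon/2]\le e^{-t(\epsilon/4)^2/B}=e^{-\alpha t}.
\]
Since $|\hat d_{ij}(t)-d_{ij}|\le\xi_i+\xi_j$, a union bound over $i$ proves \eqref{eq:conc}.
\end{proof}

\section{Proof of the stopping time bound (Theorem 2)}
\begin{proof}
Let $T=\sup\{t:F_t\text{ fails}\}$, with $\sup\emptyset=0$. This variable does not depend on $C$. Summing \eqref{eq:conc} over the integers $t\ge x$ gives
\begin{equation}\label{eq:tail}
\PP[T\ge x]\le be^{-\alpha x}\qquad(x>0),
\end{equation}
and so $\EE[T]\le b/\alpha$. At every integer $t>\max\{T,C^2/\sin^2\gamma\}$, \eqref{eq:stable} gives $\Gamma_t\ge\gamma\ge\arcsin(C/\sqrt t)$. Therefore
\begin{equation}\label{eq:path}
C^2\le N\le\frac{C^2}{\sin^2\gamma}+T+1 .
\end{equation}
Taking expectations completes the proof.
\end{proof}

\section{Proof of exponential consistency (Theorem 3)}
\begin{proof}
If the output is wrong, then $F_N$ fails by \eqref{eq:stable}, so $T\ge N\ge C^2$. By \eqref{eq:tail}, $\PP[E_N]\le be^{-\alpha C^2}$, that is,
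\[
\alpha C^2\le-\log\PP[E_N]+\log b .
\]
Substituting this into Theorem~\ref{thm:finite} gives \eqref{eq:main}. The same inequality shows that $-\log\PP[E_N]\to\infty$ as $C\to\infty$. The other terms on the right of \eqref{eq:main} do not depend on $C$, so they are absorbed in the factor $1+o(1)$.
\end{proof}

\section{Technical results for the main theorems}
\begin{lemma}\label{lem:stable}
Under Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:sep}, the implication \eqref{eq:stable} holds with the constants \eqref{eq:const}.
\end{lemma}
\begin{proof}
Since $0\le k\le B$, both $d_{ij}$ and $\hat d_{ij}(t)$ are at most $\sqrt{2B}$. Thus, on $F_t$, for $i\ne j$,
\[
\left|\log\frac{\hat A_{ij}(t)}{A_{ij}}\right|
=\frac{|\hat d_{ij}(t)^2-d_{ij}^2|}{2\sigma_a^2}
\le\frac{\epsilon\sqrt{2B}}{\sigma_a^2}<\frac1{14}.
\]
So every affinity, and every sum of affinities, changes by a factor between $\theta^{-1}$ and $\theta$, where $\theta=e^{1/14}$. Counting these factors in each ratio shows that $\hat A(t)$ and $\cD$ satisfy Assumptions~\ref{as:1}--\ref{as:4} with the constants
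\[
\theta^{-4}\delta,\qquad\theta^4\nu_1,\qquad\theta^4\nu_2,\qquad\theta^2\kappa .
\]
The quantity $\nu\sqrt{\kappa M}/\delta$ therefore grows by a factor of at most $\theta^{4+1+4}<2$. By \eqref{eq:sep} it stays below $1/16$, and Lemma~\ref{lem:spec} applies to $\hat A(t)$.
\end{proof}

The next lemma is a variant of \cite[Theorem~2]{njw}, which \cite{crb} quotes without proof.

\begin{lemma}\label{lem:spec}
Let an affinity matrix $A$ and a partition $\cD$ satisfy Assumptions~\ref{as:1}--\ref{as:4} with $\delta>16\nu\sqrt{\kappa M}$. In every run of SPEC on $A$, the distance $\|Y_i-Y_j\|$ is less than $1/\sqrt2$ within a part of $\cD$ and greater than $1/\sqrt2$ between parts, and the output is $\cD$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $w(D_k)=\sum_{i,j\in D_k}A_{ij}\le\sqrt{S_{kk}}\,w(D_k)$, so $S_{kk}\ge1$. Also $\nu_2\le\nu<\delta<1$, because $\kappa\ge1$ and $h_k\le1$. Assumption~\ref{as:3} now yields
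\[
0\le a_i-w_i\le\nu_2w_i,\qquad\text{and in particular}\qquad w_i\le a_i\le2w_i .
\]
Let $V$ be the $M\times K$ matrix with orthonormal columns $v_k$, where $v_k(i)=\sqrt{a_i/a(D_k)}$ for $i\in D_k$ and $v_k(i)=0$ otherwise.

\emph{Step 1: $L$ nearly fixes $V$.} The square of the $j$th entry of $(I-L)v_k$ is
\[
\frac{(a_j-w_j)^2}{a_j\,a(D_k)}\le\frac{\nu_2^2\,a_j}{a(D_k)}\quad\text{if }j\in D_k,
\qquad
\frac{\big(\sum_{i\in D_k}A_{ij}\big)^2}{a_j\,a(D_k)}\le\sum_{i\in D_k}\frac{A_{ij}^2}{a_ia_j}\quad\text{if }j\notin D_k,
\]
where the second bound is Cauchy--Schwarz. Summing over $j$ and $k$, and using $a_i\ge w_i$ and Assumption~\ref{as:2}, we obtain
\[
\|(I-L)V\|_F^2\le K\nu_2^2+K(K-1)\nu_1=\nu^2 .
\]

\emph{Step 2: $ZZ^T$ is close to $VV^T$.} Let $x_i=\sqrt{a_i}f_i$, where $\sum_{i\in D_k}w_if_i=0$ for each $k$. Drop the inter-cluster terms from \eqref{eq:form} and apply Lemma~\ref{lem:cheeger} in each cluster. This gives
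\[
x^T(I-L)x\ge\delta\sum_iw_if_i^2\ge\frac\delta2\|x\|^2 .
\]
Some nonzero $x$ in the span of the first $K+1$ eigenvectors satisfies these $K$ linear constraints, so $1-\lambda_{K+1}\ge\delta/2$. Expanding any vector $v$ in the eigenbasis then shows that $\|(I-ZZ^T)v\|\le(2/\delta)\|(I-L)v\|$. By Step 1,
\[
\|ZZ^T-VV^T\|_F^2=2K-2\|Z^TV\|_F^2=2\|(I-ZZ^T)V\|_F^2\le8\nu^2/\delta^2 .
\]

\emph{Step 3: normalization.} Regard $Y_i$ as a column vector and put $y_i=ZY_i$. Since $Z$ is an isometry, the $y_i$ have the same distances and $K$-Means costs as the $Y_i$. Let $i\in D_k$. Normalizing the $i$th column of $ZZ^T$ gives $y_i$. Normalizing the $i$th column of $VV^T$ gives $v_k$, and that column has squared norm $a_i/a(D_k)\ge1/(2\kappa M)$ by Assumption~\ref{as:4}. For nonzero $u,u'$, the triangle inequality gives $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u'\|$. Hence the errors $e_i=\|y_i-v_k\|$ satisfy
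\[
\sum_ie_i^2\le4\cdot2\kappa M\cdot\frac{8\nu^2}{\delta^2}<\frac14 .
\]
In particular, $e_i+e_j<1/\sqrt2$ for $i\ne j$. Distinct $v_k$ are $\sqrt2$ apart, so both distance claims follow.

Finally, using the $v_k$ as centers shows that $\cD$ has cost less than $1/4$. Any other partition into $K$ sets puts together some $i,j$ from different parts of $\cD$, so its cost is at least $\|y_i-y_j\|^2/2>1/4$. The output is therefore $\cD$.
\end{proof}

\section{Proof of the extension (Theorem 4)}
\begin{proof}
Suppose that, for every $n$, \eqref{eq:stable} fails with $\epsilon=\gamma=1/n$. Then there are affinity matrices $A^{(n)}\to A$ and runs of SPEC on them, with eigenvector matrices $U^{(n)}$, outputs $\cD^{(n)}$ and least inter-cluster distances $\Gamma^{(n)}$, such that $\cD^{(n)}\ne\cD$ or $\Gamma^{(n)}<1/n$. The orthogonal group is compact and there are finitely many partitions. So along a subsequence, $U^{(n)}\to U$ and $\cD^{(n)}$ equals a fixed partition $\cD'$.

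The matrix $U^TLU$ is a limit of diagonal matrices with nonincreasing diagonals, so $U$ is a valid choice for $A$. The rows of its matrix $Z$ are nonzero, so the spectral points converge to its points $Y_i$. The cost of each partition is continuous in the points, so $\cD'$ is optimal for the $Y_i$. By hypothesis, $\cD$ is the only optimal partition. Thus $\cD'=\cD$, which forces $\Gamma^{(n)}\to0$. Consequently $Y_i=Y_j$ for some $i,j$ in different parts of $\cD$.

Exchanging $i$ and $j$ preserves the cost, so it must preserve $\cD$. This means that $\{i\}$ and $\{j\}$ are parts of $\cD$. Since $K<M$, another part has at least two elements. Splitting that part in two and merging $\{i\}$ with $\{j\}$ gives a different partition into $K$ sets with no greater cost, a contradiction.

Hence \eqref{eq:stable} holds with $\epsilon=\gamma=1/n$ for some $n$. The proofs of Theorems~\ref{thm:fss}--\ref{thm:main} apply unchanged.
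\end{proof}

\section{Auxiliary results from the literature}
\begin{lemma}[Cheeger's inequality \cite{sj}]\label{lem:cheeger}
Let $A$ be an affinity matrix, let $|D_k|\ge2$, and define $w_i$ and $h_k$ as for Assumption~\ref{as:1}. Every real vector $f$ with $\sum_{i\in D_k}w_if_i=0$ satisfies
\[
\sum_{i,j\in D_k,\ i<j}A_{ij}(f_i-f_j)^2\ge\frac{h_k^2}{2}\sum_{i\in D_k}w_if_i^2 .
\]
\end{lemma}

\begin{lemma}[McDiarmid's inequality \cite{mcd}]\label{lem:mcd}
Let $\xi$ be a measurable function of $t$ independent random variables that changes by at most $c$ when any one of them is replaced. Then, for every $u>0$,
\[
\PP\big[\xi\ge\EE[\xi]+u\big]\le\exp\left(-\frac{2u^2}{tc^2}\right).
\]
\end{lemma}

\end{document}
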